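# When can a coalition learn to play partially-specified equilibrium?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

In a finite repeated game with private signals, a coalition follows a decentralized procedure with no common randomization. The outsiders behave arbitrarily and observe all past actions and signals. We ask whether the members can learn a partially-specified Nash equilibrium among themselves. They can if their information is nested, even without knowing who the other members are. The answer is exact for two classes of monitoring in which signals about the outsiders do not depend on the members' actions: observation networks with deterministic signals, and noisy signals with no observation among members. There, learning is possible for all preferences if and only if the information that the members can pool is nested. When there are no outsiders, learning is possible under every monitoring structure.

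Journal of Economic Literature classification numbers: C72, C73, D81, D83

Keywords: partially-specified equilibrium, conditional no-regret, private monitoring, calibration, nested information.

## 1 Introduction

A player who sees only noisy signals can learn the expectations of some functions of her opponents' actions, but not their whole strategy. In a partially-specified equilibrium (Lehrer, 2012) each player responds optimally to information of this kind. Lehrer and Solan (2007) constructed conditional regret-free strategies for such a player. They showed that when everybody uses them, the empirical play approaches the set of approximate partially-specified *correlated* equilibria.

Their guarantee is individual. Each player divides the stages into classes, and within each class her mixed action is a good response to what she observed. Different players use different classes, which is why the limit is correlated. If the *same* classes served all the members of a coalition, then within each class the members would be playing a Nash equilibrium among themselves, against the average behavior of the outsiders.

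This paper asks when that joint guarantee can be achieved against arbitrary outsiders. For a coalition of one it is a no-regret property. For the coalition of all players it is convergence to partially-specified Nash equilibrium, outside a vanishing fraction of stages. In between, it asks whether equilibrium learning survives when some players do not take part. The members randomize independently, and the outsiders see all past actions and signals.

The answer depends on how the members' information is ordered.

* If the players' partial specifications are nested, one procedure works for every coalition of them at once. Signals may be private, noisy and dependent on all actions (Theorem 1).
* Suppose that the members observe one another through a network, and receive signals that depend only on the outsiders' actions. Learning is possible if the information that they can pool is nested (Theorem 2). It is impossible, for some payoffs, if each of two members observes something that the other cannot find out (Theorem 3).
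* These two cases are exhaustive when the signals are deterministic, and also when the members do not observe one another. This gives our main result, a necessary and sufficient condition (Theorem 4).
* Without outsiders, no condition on the monitoring is needed (Theorem 5).

The impossibility is not caused by ambiguity. It holds for two players with two actions each, both of whom observe everything that affects their own payoff.

No-regret under imperfect monitoring goes back to Rustichini (1999). Perchet (2011) and Mannor, Perchet and Stoltz (2014) obtained rates and algorithms for its conditional version, for a single decision maker. The closest positive results on Nash equilibrium are those of Kakade and Foster (2008) and Foster and Hart (2018, 2021). Their players respond to one deterministic forecast, which all compute from a public history. Private monitoring removes that history. Foster and Young (2006), Germano and Lugosi (2007) and Babichenko (2012) use only realized payoffs, but obtain equilibrium when every player follows the procedure.

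Collina, Fullerton, Liu and Weinberg (2026) characterize joint approachability without shared randomness by a half-space condition. The target in Theorem 3 would be attainable if the members saw the same data, so the obstacle here is an informational one. Shi et al. (2026) study forecasters who are calibrated conditional on each other's communicated forecasts. The two members in Theorem 3 cannot communicate.

Several ideas in the proofs are borrowed. Forecasting by a fixed point is due to Kakade and Foster (2008) and Vovk, Takemura and Shafer (2005). Prescribing a decision for every type of a better informed agent is the common-information method of Nayyar, Mahajan and Teneketzis (2013). Rounding on shifted grids is used as in Impagliazzo et al. (2022), communication through actions as in Hart and Mansour (2010), and random search as in Foster and Young (2006). The word "fork" comes from Finkbeiner and Schewe (2005), where incomparable information makes distributed synthesis undecidable. The last step of the impossibility proof is a non-endogeny argument in the sense of Aldous and Bandyopadhyay (2005). Simon and Tomkowicz (2018) used a related parity rule in a Bayesian game.

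Section 2 defines equilibrium and learning for a coalition. Section 3 states the results, and Section 4 proves them.

## 2 Partially-specified equilibrium of a coalition

### 2.1 Footprints and response functions

Let $N$ be a set of $n$ players. Player $i$ has a finite action set $A_i$ with at least two elements, and a finite signal set $S_i$. Put $A=\prod_iA_i$ and $X_i=\Delta(A_i)$. When $a\in A$ is played, a profile of signals is drawn from a distribution $s(a)$ with marginals $s_i(a)$. Each player observes her own action and signal. Norms are Euclidean unless stated otherwise.

The *footprint* of $z\in\Delta(A)$ for player $i$ lists the distribution of her signal under each of her actions:

$$\mu_i(z)=\Big(\sum_{a}z(a)\,s_i(a_i',a_{-i})\Big)_{a_i'\in A_i}.$$

The possible footprints form a polytope $M_i$. The coordinates of $\mu_i(a)$, as functions of $a$, span a linear space $\mathcal Y_i$, the *partial specification* of player $i$. To know the footprint is to know the expectation of every function in $\mathcal Y_i$.

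**Definition 1** *A* response function *of player $i$ is a set-valued map $R_i:M_i\to X_i$ with a closed graph and nonempty convex values.*

**Example 1 (Worst case)** Given a payoff function $u_i$, let $R_i(\mu)$ be the set of maximizers of

$$x_i\mapsto\min\{u_i(x_i,z_{-i}):\mu_i(z)=\mu\}.$$

This function is concave in $x_i$. It is jointly continuous, because the fibers of a linear map on a polytope vary continuously (Walkup and Wets, 1969). Hence $R_i$ is a response function. When the footprint determines the expected payoffs, $R_i$ is the ordinary best response. ■

### 2.2 Learning by a coalition

Fix a nonempty coalition $H\subseteq N$. Put $X_H=\prod_{i\in H}X_i$, and let $\Omega=\prod_{i\notin H}A_i$ be the set of joint actions of the outsiders. For $x\in X_H$ and $y\in\Delta(\Omega)$, write $\mu_i(x,y)$ for the footprint of the product of $y$ and the mixed actions in $x$. Define

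$$E_H=\{(x,y):x_i\in R_i(\mu_i(x,y))\text{ for every }i\in H\}.$$

Thus $(x,y)\in E_H$ when $x$ is a partially-specified Nash equilibrium among the members, given $y$. The set $E_H$ is compact, and by Kakutani's theorem it contains a pair for every $y$.

At stage $t$ member $i$ chooses a mixed action $x_i^t$, possibly at random, on the basis of her own past choices and signals. Her action is then drawn from $x_i^t$. Different members randomize independently. The outsiders act as one player, who simultaneously chooses $\omega^t\in\Omega$ knowing all past actions and signals.

**Definition 2** *The strategies of the members* learn equilibrium *if, for every strategy of the outsiders, with probability 1 all weak limit points of the empirical distributions of $(x^t,\omega^t)$ belong to*

$$D_H=\Big\{\int\delta_x\otimes y\;d\lambda(x,y):\lambda\in\Delta(E_H)\Big\}.$$

*A procedure is* decentralized *if the strategy of each player depends on her own response function and on the monitoring structure, but not on the response functions of the others.*

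The measure $\lambda$ describes the common classes of stages. When $H=N$, the definition says that the distance of $x^t$ from the set of partially-specified Nash equilibria tends to zero along a set of stages of density one.

## 3 Learning and the order of information

### 3.1 Nested specifications

Player $j$ is *at least as informed* as player $i$ if, for every $f\in\mathcal Y_i$ and every $a_j'\in A_j$, the function $a\mapsto f(a_j',a_{-j})$ belongs to $\mathcal Y_j$. In words, $j$ can compute the footprint of $i$ from her own footprint and mixed action. She need not observe the signals of $i$. A set of players is *nested* if it can be ordered so that each player is at least as informed as all earlier ones.

**Theorem 1** *Let $N'\subseteq N$ be nested. There is a decentralized procedure for the players in $N'$ such that, for all response functions, every coalition $H\subseteq N'$ that follows it learns equilibrium. The procedure does not depend on $H$.*

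**Example 2** Suppose that each player's private signals statistically identify the joint play of her opponents. Then $N$ is nested, however noisy the signals are. Suppose instead that at every stage each player sees the name and action of one opponent, drawn uniformly. She then learns nothing about correlations, and $\mathcal Y_i$ consists of the sums $\sum_{j\ne i}f_j(a_j)$. Again $N$ is nested. ■

### 3.2 Networks and forks

Members who observe one another can pass on information through their actions. We say that $H$ has *network monitoring* if member $i$ observes the actions of a set $O_i\subseteq H\setminus\{i\}$ together with an *external signal*, where the joint distribution of the external signals depends only on $\omega$.

Let $U_i$ consist of $i$, the members she observes, the members they observe, and so on. Let $\mathcal S_i\subseteq\mathbb R^\Omega$ be the span of the likelihood functions of her own external signal. Let $\mathcal Z_i$ be the span of the likelihood functions of the profile of external signals of $U_i$. We call $\mathcal Z_i$ her *pooled specification*. Both spaces contain the constants, $\mathcal S_i\subseteq\mathcal Z_i$, and $\mathcal Z_j\subseteq\mathcal Z_i$ whenever $j\in U_i$.

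**Theorem 2** *Suppose that $H$ has network monitoring and that the spaces $(\mathcal Z_i)_{i\in H}$ are totally ordered by inclusion. Then $H$ has a decentralized procedure that learns equilibrium for all response functions.*

Two members $i,j$ form a *fork* if $\mathcal S_i\not\subseteq\mathcal Z_j$ and $\mathcal S_j\not\subseteq\mathcal Z_i$.

**Theorem 3** *Suppose that $H$ has network monitoring and contains a fork. Then there are payoff functions such that, for the worst-case responses, no strategies of the members learn equilibrium. This holds even if the strategies may depend on all the payoff functions.*

**Example 3** An outsider chooses $(\omega_1,\omega_2)\in\{-1,1\}^2$. Member $i\in\{1,2\}$ chooses $a_i\in\{0,1\}$, receives $a_i\omega_i$, and observes $\omega_i$ only. Each member can eliminate her regret conditional on her own action. The proof of Theorem 3 shows that they cannot both eliminate their regret conditional on the pair $(a_1,a_2)$. By Theorem 2 they can do so as soon as member 2 also observes $\omega_1$, or merely $a_1$. ■

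Our main result combines the last two theorems.

**Theorem 4** *Suppose that $H$ has network monitoring, and that either the external signals are deterministic or no member observes another. The following are equivalent.*

1. *The pooled specifications are totally ordered by inclusion.*
2. *Some decentralized procedure learns equilibrium for all response functions.*
3. *For all payoff functions, some strategies learn equilibrium for the worst-case responses.*

For instance, let each player see the actions of her neighbors in a directed graph and nothing else. Let $W_i$ be the set of outsiders who are seen by some member of $U_i$. Then $H$ can learn equilibrium in every game on this graph exactly when the sets $W_i$ form a chain.

### 3.3 The coalition of all players

**Theorem 5** *Under every monitoring structure, $H=N$ has a decentralized procedure that learns equilibrium for all response functions.*

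**Remark 1** For proper coalitions outside the classes of Theorem 4, we do not have a necessary and sufficient condition. The procedures below are very slow, and no rate of convergence is claimed.

## 4 Proofs

### 4.1 Two reductions

**Continuous responses.** Fix an integer $k$. For each player $i$, fix a finite set of points $c\in M_i$ and a Lipschitz partition of unity $(\psi_c)$ on $M_i$, where $\psi_c$ vanishes at distance more than $1/k$ from $c$. Fix also a finite $1/k$-dense subset of $X_i$ that consists of completely mixed actions. A *table* $\tau$ assigns an element $\tau(c)$ of this subset to every $c$, and defines

$$r_\tau(\mu)=\sum_c\psi_c(\mu)\tau(c).$$

There are finitely many tables. Hence the maps $r_\tau$ have a common Lipschitz constant, and the probabilities that they assign have a common positive lower bound.

Player $i$ picks a table $\tau_i$ with $\tau_i(c)$ within $1/k$ of $R_i(c)$ for every $c$, and sets $r_i=r_{\tau_i}$. Call $(x,y)$ a *$k$-equilibrium* if

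$$\|x_i-r_i(\mu_i(x,y))\|\le 1/k\quad\text{for every }i\in H.$$

Since $R_i$ is upper hemicontinuous with closed convex values, every limit point of $k$-equilibria, as $k\to\infty$, lies in $E_H$. By compactness, their largest distance from $E_H$ tends to zero.

**Finite horizons.** Let $\mathrm{dist}$ be the Kantorovich distance on $\Delta(X_H\times\Omega)$. The set $D_H$ is compact and convex, so $\mathrm{dist}(\cdot,D_H)$ is a bounded convex function.

**Lemma 1** *Suppose that for every $k$ the members have $T_k$-stage strategies under which the empirical distribution has expected distance at most $\varepsilon_k$ from $D_H$, against every strategy of the outsiders. If $\varepsilon_k\to0$, a concatenation of these strategies, in an order that depends only on $(T_k)$, learns equilibrium.*

**Proof.** In epoch $e$ start afresh, using the largest $k\le e$ for which $T_k\le T_1e^{1/4}$. This $k$ tends to infinity with $e$. Let $l_e$ be the length of the epoch, and let $d_e$ be the distance of its empirical distribution from $D_H$. Since $\sum_e l_e^2/e^2<\infty$, the strong law for martingales gives

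$$\frac1E\sum_{e\le E}l_e\big(d_e-\mathbb E[d_e\mid\text{earlier epochs}]\big)\to0\quad\text{a.s.}$$

The first $E$ epochs last at least $E$ stages. Therefore the length-weighted average of the $d_e$ tends to zero, and an unfinished epoch is negligible. Convexity completes the proof. ■

### 4.2 Forecasting by nested observers

The next lemma provides forecasts that are calibrated conditional on one another, although each level uses no data from higher levels. The subscripts $\le\ell$ and $>\ell$ denote the corresponding lists of levels.

For $\ell=1,\dots,L$ let $P_\ell$ and $\Xi_\ell$ be nonempty compact convex subsets of Euclidean spaces, and put $W=\prod_\ell(P_\ell\times\Xi_\ell)$. A point $w\in W$ has components $w_\ell=(p_\ell,\xi_\ell)$, a forecast and an auxiliary variable. Let $h_\ell$ be a continuous function of $w_{\le\ell}$ with values in $\Xi_\ell$. Let $(\varphi_q)_{q\in Q}$ be a finite continuous partition of unity on $W$.

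**Lemma 2** *For every $\delta>0$ there are an integer $B$, a number $\eta>0$, and a map from input sequences $(\nu^b)_{b\le B}$ in $\prod_\ell P_\ell$ to output sequences $(w^b)_{b\le B}$ in $W$, with the following properties.*

*(a) The output $w^b_{\le\ell}$ depends only on the inputs $\nu^{b'}_{\le\ell}$ with $b'<b$, and $\xi_\ell^b=h_\ell(w^b_{\le\ell})$.*

*(b) For every $\ell$,*

$$\sum_{q}\Big\|\frac1B\sum_b\varphi_q(w^b)(\nu_\ell^b-p_\ell^b)\Big\|\le\delta .$$

*(c) If two input sequences differ by at most $\eta$ for every $b$ and $\ell$, their outputs are equal for all but at most $\delta B$ indices $b$.*

**Proof.** We refer to the indices $b$ as blocks.

**Step 1: Types.** We define finite sets $\Theta_L,\dots,\Theta_1$, in this order. Suppose that $\Theta_{>\ell}=\prod_{j>\ell}\Theta_j$ is given; it is a singleton when $\ell=L$. Let $V_\ell$ be the Euclidean space of arrays indexed by $Q\times\Theta_{>\ell}$, with entries in the space that contains $P_\ell$. Denote its dimension by $n_\ell$, and put $\rho_\ell=\mathrm{diam}(P_\ell)\sqrt{|\Theta_{>\ell}|}$. Choose $\gamma_\ell>0$ and an integer $J_\ell$ with

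$$\gamma_\ell\sqrt{n_\ell}\,\rho_\ell+\rho_\ell^2/J_\ell\le(\delta/|Q|)^2. \tag{1}$$

Let $\Theta_\ell\subset V_\ell$ consist of the points whose coordinates are integer multiples of $\gamma_\ell$ of absolute value at most $\rho_\ell+\gamma_\ell$.

**Step 2: One fixed point for all types.** An *assignment* specifies a point $w_\ell(\theta_{\le\ell})\in P_\ell\times\Xi_\ell$ for every $\ell$ and every $\theta_{\le\ell}$. It thereby specifies $w(\theta)\in W$ for every full profile $\theta$. For $\nu\in P_\ell$ define

$$g_\ell(\theta_{\le\ell},\nu)=\Big(\varphi_q\big(w(\theta_{\le\ell},\theta_{>\ell})\big)\big(\nu-p_\ell(\theta_{\le\ell})\big)\Big)_{q,\theta_{>\ell}}\in V_\ell .$$

This array records the error of level $\ell$ under every hypothesis about the higher types. Its norm is at most $\rho_\ell$. We claim that some assignment satisfies

$$\theta_\ell\cdot g_\ell(\theta_{\le\ell},\nu)\le0\quad\text{for all }\ell,\ \theta_{\le\ell},\ \nu\in P_\ell. \tag{2}$$

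The left-hand side equals $v\cdot(\nu-p_\ell(\theta_{\le\ell}))$, where

$$v=\sum_{q,\theta_{>\ell}}\varphi_q(w(\theta))\,\theta_\ell[q,\theta_{>\ell}]$$

is continuous in the assignment. Replace every $p_\ell(\theta_{\le\ell})$ by the projection of $p_\ell(\theta_{\le\ell})+v$ on $P_\ell$, and every $\xi_\ell(\theta_{\le\ell})$ by $h_\ell(w_{\le\ell}(\theta))$. This defines a continuous map from the compact convex set of assignments to itself. At a Brouwer fixed point, (2) is the projection inequality, and $\xi_\ell=h_\ell(w_{\le\ell})$. We fix such an assignment.

**Step 3: The scheme.** Let $K$ be a large integer. A run of level 0 is one block. A run of level $\ell$ consists of $J_\ell$ periods, and each period consists of $K$ runs of level $\ell-1$. The whole sequence is one run of level $L$. This defines $B$.

Within a run of level $\ell$, let $z_t$ be the average of $g_\ell(\theta^b_{\le\ell},\nu^b_\ell)$ over the blocks of its first $t$ periods, with $z_0=0$. Throughout the $j$-th sub-run of period $t+1$, set

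$$\theta_\ell=\gamma_\ell\lfloor z_t/\gamma_\ell+j/K\rfloor,$$

coordinate by coordinate. This point belongs to $\Theta_\ell$ and is within $\gamma_\ell\sqrt{n_\ell}$ of $z_t$. The output is $w^b=w(\theta^b)$. Property (a) follows by induction.

**Step 4: Calibration.** We use the argument of Blackwell (1956). Let $\bar g$ be the average of $g_\ell$ in period $t+1$. By (2), $z_t\cdot\bar g\le\gamma_\ell\sqrt{n_\ell}\rho_\ell$. Hence

$$\|(t+1)z_{t+1}\|^2\le\|tz_t\|^2+2t\gamma_\ell\sqrt{n_\ell}\,\rho_\ell+\rho_\ell^2 .$$

Summing and using (1) gives $\|z_{J_\ell}\|\le\delta/|Q|$.

During a run of level $\ell$ the actual profile $\theta_{>\ell}$ is constant. The average of $\varphi_q(w^b)(\nu^b_\ell-p^b_\ell)$ over the run is therefore an entry of $z_{J_\ell}$. Averaging over runs and summing over $q$ proves (b).

**Step 5: Stability.** Take two inputs as in (c). Let $\alpha_\ell$ be the largest fraction of blocks, in any run of level $\ell$, in which the two values of $\theta_{\le\ell}$ differ. Put $\alpha_0=0$. In a given run let $\Delta_t$ be the distance between the two values of $z_t$.

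For reals $u,u'$, at most $K|u-u'|+1$ indices $j\le K$ satisfy $\lfloor u+j/K\rfloor\ne\lfloor u'+j/K\rfloor$. The fraction of blocks in period $t+1$ in which $\theta_{\le\ell}$ differs is thus at most

$$\beta_t=\alpha_{\ell-1}+n_\ell(\Delta_t/\gamma_\ell+1/K).$$

Consequently $\Delta_0=0$ and

$$\Delta_{t+1}\le\Delta_t+2\rho_\ell\beta_t+\eta\sqrt{|\Theta_{>\ell}|}.$$

Iterating $J_\ell$ times gives $\alpha_\ell\le C_\ell(\alpha_{\ell-1}+1/K+\eta)$, where $C_\ell$ depends on neither $K$ nor $\eta$. Hence $\alpha_L\le\delta$ when $K$ is large and $\eta$ is small. ■

### 4.3 The proof of Theorem 1

Write $N'=\{1,\dots,L\}$ in increasing order of information. Fix $k$ and a small $\delta>0$. Below, $C$ denotes constants that may depend on $k$ and on the monitoring structure, but not on $\delta$, $H$ or the response functions.

Apply Lemma 2 with $P_\ell=M_\ell$, with singletons $\Xi_\ell$, and with a partition of unity whose supports have diameter at most $\delta$. Each block lasts $m$ stages. Within block $b$ the members play a constant, completely mixed profile $x^b$. Let $y^b$ be the empirical distribution of the outsiders' actions in the block, and put $\nu_\ell^b=\mu_\ell(x^b,y^b)$.

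**Step 1: Estimation.** Let $i$ be a member and let $\ell\le i$. By nestedness there are linear maps $\Lambda(a_i')$ with $\mu_\ell(a_i',a_{-i})=\Lambda(a_i')\mu_i(a)$ for all $a$.

Let $e^t\in\mathbb R^{A_i\times S_i}$ be the unit vector at her realized action and signal, divided by $x_i^b(a_i^t)$. Given the past and $a^t_{-i}$, its expectation is $\mu_i(a^t)$. Therefore, given the past and $\omega^t$, the bounded vector

$$\sum_{a_i'}x_i^b(a_i')\Lambda(a_i')e^t$$

has expectation $\mu_\ell(x^b,\omega^t)$. Her estimate of $\nu^b_\ell$ is the projection on $M_\ell$ of the block average of these vectors. By Chebyshev's inequality for martingales we can choose $m$ so that, against any outsiders, all the estimates in all $B$ blocks are $\eta$-accurate with probability at least $1-\delta$.

**Step 2: The strategies.** Member $i$ runs levels $1,\dots,i$ of the scheme on her own estimates. By (a) this gives her a forecast $\hat p_i^b$ before block $b$. She plays $x_i^b=r_i(\hat p_i^b)$. She needs neither $H$ nor the tables of the others.

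**Step 3: The common classes.** Suppose that all the estimates are $\eta$-accurate. Let $(w^b)$ be the output of the scheme on the true sequence $(\nu^b)$, and put $X(w)=(r_i(p_i))_{i\in H}$. Apply (c) to the estimates of each member, completed by the true inputs at higher levels. It follows that $x^b=X(w^b)$ in all but $n\delta B$ blocks.

Put $\lambda_q=\frac1B\sum_b\varphi_q(w^b)$. When $\lambda_q>0$, let $w_q$ be one of the outputs at which $\varphi_q$ is positive, denote its forecasts by $p_{q,\ell}$, and put

$$x_q=X(w_q),\qquad y_q=\frac1{\lambda_qB}\sum_b\varphi_q(w^b)\,y^b .$$

Since $X$ is Lipschitz,

$$\frac1B\sum_{b,q}\varphi_q(w^b)\|x^b-x_q\|\le C\delta. \tag{3}$$

The empirical distribution is therefore within $C\delta$ of $\sum_q\lambda_q\,\delta_{x_q}\otimes y_q$.

Footprints are linear in $y$ and Lipschitz in $x$. Moreover, $\|p_\ell^b-p_{q,\ell}\|\le\delta$ whenever $\varphi_q(w^b)>0$. Thus (3) and (b) give

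$$\sum_q\lambda_q\|\mu_\ell(x_q,y_q)-p_{q,\ell}\|\le C\delta. \tag{4}$$

Since $x_{q,i}=r_i(p_{q,i})$, for every member $i$ we obtain

$$\sum_q\lambda_q\big\|x_{q,i}-r_i(\mu_i(x_q,y_q))\big\|\le C\delta. \tag{5}$$

Choose $\delta$ so that $\delta\le1/k$ and $nkC\delta\le1/k$. By Markov's inequality, the pairs $(x_q,y_q)$ that are not $k$-equilibria have total weight at most $1/k$. Hence the expected distance of the empirical distribution from $D_H$ tends to zero with $k$, uniformly over the outsiders' strategies. Lemma 1 completes the proof. ■

### 4.4 The proof of Theorem 2

Let $\mathcal Z^1\subset\dots\subset\mathcal Z^L$ be the distinct pooled specifications, and let $\ell(i)$ be the level of member $i$. Let $\nu_\ell(y)$ be the vector of expectations under $y$ of a fixed basis of $\mathcal Z^\ell$, and put $P_\ell=\nu_\ell(\Delta(\Omega))$. Under network monitoring there are polynomial maps $\Gamma_i$ with

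$$\mu_i(x,y)=\Gamma_i\big(x_{O_i},\nu_{\ell(i)}(y)\big).$$

Fix $k$ and $\delta$ as before.

**Step 1: The auxiliary variables.** The vector $\xi_\ell$ has one coordinate $\xi[i,\tau]\in X_i$ for every member $i$ of level $\ell$ and every possible profile $\tau$ of tables of $U_i$. The corresponding coordinate of $h_\ell$ is

$$r_{\tau_i}\Big(\Gamma_i\big((\xi[j,\tau|_{U_j}])_{j\in O_i},\,p_\ell\big)\Big).$$

This is a function of $w_{\le\ell}$, because $j\in O_i$ implies $U_j\subseteq U_i$ and $\ell(j)\le\ell(i)$. Apply Lemma 2, with supports of diameter at most $\delta$. The resulting scheme does not depend on the actual tables.

**Step 2: Communication.** A member can transmit bits by using two of her actions. In $n$ rounds of transmission, messages can be relayed so that each member $i$ receives those of all of $U_i$. At the outset the members transmit their tables.

After each block of $m$ stages, every member marks each stage of the block independently with probability $\gamma$. She transmits the marked stages and her external signals at those stages. If more than $2\gamma m$ stages are marked, she transmits an empty list. For large $m$ this takes a fixed number $O(\gamma\log(1/\gamma)\,m)$ of stages. Choose $\gamma$ so that, for large $m$, all the transmissions take at most a fraction $\delta$ of the time.

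The stages marked by all of $U_i$ form a random sample of rate $\gamma^{|U_i|}$, drawn after the block has ended. Consider three distributions of the external signals of $U_i$: the empirical one in the sample, the empirical one in the block, and the one induced by $y^b$. By Chebyshev's inequality their differences tend to zero in probability as $m\to\infty$, uniformly over the outsiders' strategies. For $\ell\le\ell(i)$, the vector $\nu_\ell(y^b)$ is a linear function of the third distribution. So for large $m$ all the members obtain $\eta$-accurate estimates in $P_\ell$, in all blocks, with probability at least $1-\delta$.

**Step 3: Play.** Member $i$ runs the first $\ell(i)$ levels of the scheme on her estimates. She plays the coordinate $\xi[i,\tau]$ that corresponds to the actual tables of $U_i$. Let $X(w)$ be the profile of these coordinates.

Step 3 of Section 4.3, applied to the stages inside the blocks, gives (3). It also gives (4), with $\nu_\ell(y_q)$ in place of $\mu_\ell(x_q,y_q)$. By (a),

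$$x_{q,i}=r_i\big(\Gamma_i(x_{q,O_i},p_{q,\ell(i)})\big),$$

and (5) follows. The transmissions move the empirical distribution by at most $C\delta$. The proof ends as before. ■

### 4.5 The proof of Theorem 3

Suppose that strategies that learn equilibrium exist. The outsiders can simulate many copies of them. Any two copies from opposite sides of the fork could be the real players, so the guarantee applies to every such pair. This forces suitably connected copies to compute parities on an infinite binary tree, which we show to be impossible.

**Step 1: The payoffs.** Let members 1 and 2 form the fork, and let $y_0$ be uniform on $\Omega$. Choose $d_1\in\mathbb R^\Omega$ orthogonal to $\mathcal Z_2$ but not to $\mathcal S_1$, and choose $d_2$ symmetrically. The entries of $d_i$ sum to zero, so after scaling $y_0\pm2d_i\in\Delta(\Omega)$. Choose $f_i\in\mathcal S_i$ with $f_i\cdot y_0=0$ and $f_i\cdot d_i=1$. For $m_1,m_2\in[-1,1]$ put

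$$y(m_1,m_2)=y_0+m_1d_1+m_2d_2 .$$

The expectation of $f_i$ under this distribution is $m_i$.

Let $\chi_i:A_i\to\{0,1\}$ be onto, and put $u_i=\chi_i(a_i)f_i(\omega)$ for $i=1,2$. The other payoffs are arbitrary. The footprint of member $i$ determines $f_i\cdot y$. So in $E_H$ she uses an action with $\chi_i=1$ only if $f_i\cdot y\ge0$, and one with $\chi_i=0$ only if $f_i\cdot y\le0$.

Assume that the members have strategies that learn equilibrium. By Kuhn's theorem these are equivalent, as regards the distribution of actions and signals, to behavior strategies. The copies below use those behavior strategies.

**Step 2: Systems of copies.** Put $U_0=U_1\cap U_2$ and $G_i=U_i\setminus U_0$. The definition of a fork gives $i\in G_i$. Members of $U_0$ observe only members of $U_0$, and members of $G_i$ observe only members of $G_i\cup U_0$.

A *system* consists of one copy of $U_0$ and countably many copies of $G_1$ and of $G_2$. A copy of $G_i$ is said to be of *side* $i$. Its members observe actions within that copy and in the common copy of $U_0$. Some random *labels* are drawn at time zero.

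At stage $t$ each copy $v$ of side 1 or 2 is given an *input* $m_v^t\in[-1,1]$, which is a function of the labels and the past. Actions are drawn independently according to the strategies. External signals are generated as follows.

* A side $\iota\in\{1,2\}$ is drawn uniformly. A profile $\sigma$ of external signals of $U_\iota$ is drawn from its distribution under $y_0$.
* The copy of $U_0$ and all copies of side $\iota$ take their signals from $\sigma$.
* Each copy $v$ of the other side $i$ draws its signals independently, from their conditional distribution given $\sigma$ under $y_0+2m_v^td_i$.

Since $d_i$ is orthogonal to $\mathcal Z_\iota$, the distribution of $\sigma$ is the same under $y_0$ and under $y_0+2m_v^td_i$. Let $v$ and $v'$ be copies of sides 1 and 2. Averaging over $\iota$ shows that the signals of $v$, $v'$ and $U_0$ have exactly the joint distribution induced by $y(m_v^t,m_{v'}^t)$.

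The outsiders can therefore make these three copies the real players. They draw the labels and play $y(m_v^t,m_{v'}^t)$ at stage $t$. They assign the realized actions and signals of $U_1\cup U_2$ to the three copies. They then draw the other variables of the stage from their conditional distribution. The process so generated has the distribution of the system.

**Step 3: The basic inequalities.** For a copy $v$ of side $i$, let $\pi_v^t$ be the probability, given the past, that its member $i$ plays an action with $\chi_i=1$. For a uniformly bounded process $Y=(Y^t)$, let $\langle Y\rangle$ be the limit of $\frac1T\sum_{t\le T}\mathbb E Y^t$ along a fixed free ultrafilter. This is a positive linear functional.

Let $v,v'$ be of opposite sides, let $\psi$ be $\pi_{v'}$ or $1-\pi_{v'}$, and let $g\ge0$ be a bounded function of the labels. We claim that

$$\langle g\,\pi_v\,\psi\,m_v\rangle\ \ge\ 0\ \ge\ \langle g\,(1-\pi_v)\,\psi\,m_v\rangle. \tag{6}$$

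Take $v$ of side 1 and $\psi=\pi_{v'}$, and make the pair real. Extend $\chi_i$ linearly to mixed actions. By Step 1, the function $\chi_1(x_1)\chi_2(x_2)f_1(\omega)$ has a nonnegative integral under every element of $D_H$. Its time averages therefore have a nonnegative lower limit, almost surely. Multiply by $g$ and apply Fatou's lemma. The expectation at stage $t$ is

$$\mathbb E[g\,\chi_1(a_1^t)\chi_2(a_2^t)f_1(\omega^t)]=\mathbb E[g\,\pi_v^t\pi_{v'}^tm_v^t].$$

This proves the left inequality in this case. The other cases are proved in the same way.

The weights $g$ allow us to use (6) also when the labels select $v$, $v'$ and $\psi$ from finitely many possibilities.

**Step 4: A gate that multiplies.** Put $\varepsilon=1/300$ and $K=\varepsilon^{-2}$. A *gate* of side $i$ has two argument processes $\alpha,\beta$ with values in $[0,1]$. It consists of copies $j=0,1,\dots,2K$, the even ones of side $i$ and the odd ones of the other side. Copy $j$ has the input

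$$m_j=\frac{\alpha+\beta-1}2-\varepsilon\Big(1+\frac j{2K}\Big).$$

An independent label selects an index uniformly from $\{0,2,\dots,2K-2\}$. The *output* $\pi$ of the gate is the process $\pi_j$ of the selected copy. Gates will be connected without cycles, so this label is independent of the processes $\pi_0,\dots,\pi_{2K}$.

We first show that the output is almost pure:

$$\langle\pi(1-\pi)\rangle\le\varepsilon^2/2. \tag{7}$$

Write $\bar\pi_j=1-\pi_j$. By (6),

$$\langle\bar\pi_j\pi_{j+1}m_{j+1}\rangle\ge0\ge\langle\bar\pi_j\pi_{j+1}m_j\rangle.$$

Since $m_j-m_{j+1}$ is a positive constant, $\langle\bar\pi_j\pi_{j+1}\rangle=0$. The inequality $\bar\pi_j\pi_{j+2}\le\bar\pi_j\pi_{j+1}+\bar\pi_{j+1}\pi_{j+2}$ then gives $\langle\bar\pi_j\pi_{j+2}\rangle=0$. Moreover,

$$\bar\pi_j\pi_j=\bar\pi_j\pi_{j+2}+\bar\pi_j(\bar\pi_{j+2}-\bar\pi_j)\le\bar\pi_j\pi_{j+2}+\tfrac12(\bar\pi_{j+2}^2-\bar\pi_j^2).$$

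Summing over $j=0,2,\dots,2K-2$ and dividing by $K$ proves (7).

Suppose now that each of $\alpha,\beta$ is the output of a gate of the other side, or one minus such an output, the choice possibly depending on a label. Then $\alpha$ and $\beta$ satisfy (7). We claim that

$$\langle|\pi-\alpha\beta|\rangle\le5\varepsilon. \tag{8}$$

Let $m$ be the input of the selected copy. From $\langle\pi(1-\alpha)m\rangle\ge0$ and $m\le\alpha/2-\varepsilon$ we obtain $\langle\pi(1-\alpha)\rangle\le\varepsilon/4$. The same bound holds for $\beta$. From $\langle(1-\pi)\alpha m\rangle\le0$ and $m\ge\beta/2-(1-\alpha)/2-2\varepsilon$ we obtain

$$\langle(1-\pi)\alpha\beta\rangle\le\varepsilon^2/2+4\varepsilon.$$

Now (8) follows from

$$|\pi-\alpha\beta|\le\pi(1-\alpha)+\pi(1-\beta)+(1-\pi)\alpha\beta .$$

**Step 5: A tree of parities.** Each node $u$ of the infinite binary tree, with children $u0$ and $u1$, has an independent uniform label $\zeta_u\in\{-1,1\}$ and three gates. Denote the output of its third gate by $Y_u$. Put $\beta=Y_{u1}$. Put $\alpha=Y_{u0}$ if $\zeta_u=1$, and $\alpha=1-Y_{u0}$ otherwise.

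The first two gates are of side 2. Their arguments are $(\alpha,1-\beta)$ and $(1-\alpha,\beta)$, and we denote their outputs by $\pi'$ and $\pi''$. The third gate is of side 1, and its arguments are $(1-\pi',1-\pi'')$. This system is well defined by induction on time, because all the outputs at stage $t$ are determined by the labels and the earlier stages.

Put $Z_u=2Y_u-1$, and omit the subscript at the root. Three applications of (8) give

$$\big\langle\big|Y-(1-\alpha(1-\beta))(1-(1-\alpha)\beta)\big|\big\rangle\le15\varepsilon.$$

We also have the identity

$$2(1-\alpha(1-\beta))(1-(1-\alpha)\beta)-1=(2\alpha-1)(2\beta-1)+2\alpha(1-\alpha)\beta(1-\beta).$$

Together with (7), these imply

$$\langle|Z-\zeta Z_0Z_1|\rangle\le31\varepsilon,\qquad\langle1-Z^2\rangle\le2\varepsilon^2. \tag{9}$$

**Step 6: The contradiction.** Realize the private draws of every copy by independent uniform variables. The *data* of a node are its labels and the uniform variables of its copies. The data of different nodes are i.i.d. They are independent of the *common process*, which consists of $\iota$, $\sigma$ and the actions of $U_0$ at all stages.

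Fix a stage $t$, suppress it from the notation, and condition on the common process. Each $Z_u$ is then the same measurable function of the data in the subtree of $u$. Put $\kappa=\mathbb E|Z-\zeta Z_0Z_1|$. Let $\mathcal F_h$ be generated by the data of the nodes at depth less than $h$, and put

$$c_h=\mathbb E\big[(\mathbb E[Z\mid\mathcal F_h])^2\big].$$

Since $\zeta$ is an independent sign, $c_0\le\kappa^2$. Since the two subtrees are independent, $\mathbb E[\zeta Z_0Z_1\mid\mathcal F_{h+1}]$ has second moment $c_h^2$. All the variables lie in $[-1,1]$, so

$$c_{h+1}\le c_h^2+2\kappa .$$

If $\kappa\le1/8$, then $c_h\le1/2$ for every $h$, and martingale convergence gives $\mathbb EZ^2\le1/2$. So whatever the value of $\kappa$, we have $\mathbb E[1-Z^2]+4\kappa\ge1/2$.

Average this inequality over the common process and over time. By (9), $2\varepsilon^2+124\varepsilon\ge1/2$. This is false for $\varepsilon=1/300$. ■

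### 4.6 The proof of Theorem 4

Statement 1 implies statement 2 by Theorem 2, and statement 2 implies statement 3 by Example 1. By Theorem 3, it remains to find a fork whenever some $\mathcal Z_i$ and $\mathcal Z_j$ are incomparable.

If no member observes another, then $\mathcal Z_i=\mathcal S_i$ and $\mathcal Z_j=\mathcal S_j$, so $i$ and $j$ form a fork.

If the external signals are deterministic, then $\mathcal Z_i$ is the algebra of functions generated by the spaces $\mathcal S_{i'}$, $i'\in U_i$. Since $\mathcal Z_j$ is also an algebra, some $i'\in U_i$ has $\mathcal S_{i'}\not\subseteq\mathcal Z_j$. Likewise, some $j'\in U_j$ has $\mathcal S_{j'}\not\subseteq\mathcal Z_i$. As $\mathcal Z_{i'}\subseteq\mathcal Z_i$ and $\mathcal Z_{j'}\subseteq\mathcal Z_j$, the members $i'$ and $j'$ form a fork. ■

### 4.7 The proof of Theorem 5

Fix $k$, and put $\varepsilon=1/k$ and $\mathrm{err}_i(x)=\|x_i-r_i(\mu_i(x))\|$. Choose $\eta>0$ so that, for every table, a change of at most $(4n+2)\eta$ in $\mu_i$, in the sup-norm, changes $\mathrm{err}_i$ by at most $\varepsilon/(8n)$.

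By Brouwer's theorem, any set of players can make its errors zero while the others keep their mixed actions. Choose finite grids $F_i$ of completely mixed actions, so fine that the same can always be done on the grids with errors at most $\varepsilon/8$.

**Step 1: The procedure.** Each player holds a point $x_i\in F_i$. Play proceeds in rounds, each with three parts. At the start of a round nobody is alarmed.

*Test.* The players play $x$ for many stages. Player $i$ estimates her footprint as in Section 4.3, and from it $\mathrm{err}_i(x)$. She becomes *alarmed* if this estimate exceeds $\varepsilon/2$.

*Probes.* There are $n$ groups of probes. In a probe, each player draws two independent uniform actions $a_i,a_i'$. In the first half of the probe she repeats $a_i$. In the second half she repeats $a_i'$ if she is alarmed, and $a_i$ otherwise. After a probe in group $j$, she becomes alarmed if her two empirical signal distributions differ by more than $4j\eta$ in the sup-norm.

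*Revision.* Every alarmed player draws a new $x_i$ uniformly from $F_i$.

Call a round *sound* if the test estimates are $\varepsilon/4$-accurate, the empirical distributions in the probes are $\eta$-accurate, and every pair $(a,a')\in A\times A$ is drawn in every group. With enough probes and long enough tests and probes, a round is sound with probability arbitrarily close to 1.

**Step 2: Alarms reach everyone who is affected.** Consider a sound round. If the test alarms nobody, neither do the probes, and $x$ is a $k$-equilibrium. Otherwise call the round *active*.

In an active round the alarmed set grows at most $n-1$ times. It therefore equals a fixed set $I$ throughout some group $j$. In that group all changes of actions by $I$ are tried. Hence none of them moves the signal distribution of a player outside $I$ by more than $(4j+2)\eta$. In later groups the observed differences are at most $4(j+1)\eta$, so $I$ is the final alarmed set. It follows that the revision changes $\mathrm{err}_i$ by at most $\varepsilon/(8n)$ for every $i\notin I$.

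**Step 3: The search stops.** Call an active round *lucky* if after the revision all the alarmed players have errors at most $\varepsilon/8$. Given the past, this has probability at least $p=\prod_i|F_i|^{-1}$.

Suppose that all rounds are sound and that $n$ successive active rounds are lucky. A player who has revised during this streak has error at most $\varepsilon/4$ from then to the end of the streak, and so passes the test. Each active round of the streak thus includes a player who has not yet revised in it. After $n$ such rounds everybody has revised, and no later round is active. Hence the probability that all rounds are sound and more than $Jn$ of them are active is at most $(1-p^n)^J$.

Choose $J$ to make this at most $\varepsilon$, and play $\lceil Jn/\varepsilon\rceil$ rounds. Choose the probes, and then the length of the test, so that all rounds are sound with probability at least $1-\varepsilon$ and the probes take at most a fraction $\varepsilon$ of the time. None of these choices depends on the response functions. The expected fraction of stages in which the profile is not a $k$-equilibrium is at most $4\varepsilon$. Lemma 1 completes the proof. ■

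## References

[1] Aldous, D. and A. Bandyopadhyay (2005) "A Survey of Max-Type Recursive Distributional Equations," *Annals of Applied Probability*, **15**, 1047-1110.

[2] Babichenko, Y. (2012) "Completely Uncoupled Dynamics and Nash Equilibria," *Games and Economic Behavior*, **76**, 1-14.

[3] Blackwell, D. (1956) "An Analog of the Minimax Theorem for Vector Payoffs," *Pacific Journal of Mathematics*, **6**, 1-8.

[4] Collina, N., E. J. Fullerton, J. Liu and S. M. Weinberg (2026) "Non-manipulability and Approachability Beyond Two-Player Games," arXiv:2611.33562.

[5] Finkbeiner, B. and S. Schewe (2005) "Uniform Distributed Synthesis," *Proceedings of LICS*, 321-330.

[6] Foster, D. and S. Hart (2018) "Smooth Calibration, Leaky Forecasts, Finite Recall, and Nash Dynamics," *Games and Economic Behavior*, **109**, 271-293.

[7] Foster, D. and S. Hart (2021) "Forecast Hedging and Calibration," *Journal of Political Economy*, **129**, 3447-3490.

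[8] Foster, D. and H. P. Young (2006) "Regret Testing: Learning to Play Nash Equilibrium without Knowing You Have an Opponent," *Theoretical Economics*, **1**, 341-367.

[9] Germano, F. and G. Lugosi (2007) "Global Nash Convergence of Foster and Young's Regret Testing," *Games and Economic Behavior*, **60**, 135-154.

[10] Hart, S. and Y. Mansour (2010) "How Long to Equilibrium? The Communication Complexity of Uncoupled Equilibrium Procedures," *Games and Economic Behavior*, **69**, 107-126.

[11] Impagliazzo, R., R. Lei, T. Pitassi and J. Sorrell (2022) "Reproducibility in Learning," *Proceedings of STOC*.

[12] Kakade, S. and D. Foster (2008) "Deterministic Calibration and Nash Equilibrium," *Journal of Computer and System Sciences*, **74**, 115-130.

[13] Lehrer, E. (2012) "Partially Specified Probabilities: Decisions and Games," *American Economic Journal: Microeconomics*, **4**, 70-100.

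[14] Lehrer, E. and E. Solan (2007) "Learning to Play Partially-Specified Equilibrium," mimeo.

[15] Mannor, S., V. Perchet and G. Stoltz (2014) "Set-Valued Approachability and Online Learning with Partial Monitoring," *Journal of Machine Learning Research*, **15**, 3247-3295.

[16] Nayyar, A., A. Mahajan and D. Teneketzis (2013) "Decentralized Stochastic Control with Partial History Sharing: A Common Information Approach," *IEEE Transactions on Automatic Control*, **58**, 1644-1658.

[17] Perchet, V. (2011) "Internal Regret with Partial Monitoring: Calibration-Based Optimal Algorithms," *Journal of Machine Learning Research*, **12**, 1893-1921.

[18] Rustichini, A. (1999) "Minimizing Regret: The General Case," *Games and Economic Behavior*, **29**, 224-243.

[19] Shi, M., M. Hussing, I. Globus-Harris, N. Collina, A. Roth and S. Goel (2026) "Narrowing the Collaboration Gap, Probably," arXiv:2610.19215.

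[20] Simon, R. S. and G. Tomkowicz (2018) "A Bayesian Game without ε-Equilibria," *Israel Journal of Mathematics*, **227**, 215-231.

[21] Vovk, V., A. Takemura and G. Shafer (2005) "Defensive Forecasting," *Proceedings of AISTATS*.

[22] Walkup, D. and R. Wets (1969) "A Lipschitzian Characterization of Convex Polyhedra," *Proceedings of the American Mathematical Society*, **23**, 167-173.
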